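# A short proof of global convergence for three-term conjugate gradient projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Koorapetse and Kaelo for their projection methods 3TCGPB1 and 3TCGPB2. If the mapping is continuous and monotone and has a zero in the feasible set, then every infinite sequence generated by either method converges to such a zero. The proof uses neither a descent condition nor Lipschitz continuity. Two planar examples clarify the statement. The first shows that the published descent lemmas are false and that the line search can fail, which a restart prevents. The second shows that the formulas for the third coefficient cannot be replaced by the sufficient descent condition alone.

**Mathematics Subject Classification** 90C30 · 90C56 · 65K05 · 65K10

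## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. We are concerned with the system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{1.2}$$

Many derivative-free methods for Problem (1.1) descend from the hyperplane projection scheme of Solodov and Svaiter [9]. Given an iterate $x_k$ and a direction $d_k$, one backtracks to a step length $\alpha_k$ for which $t=\alpha_k$ satisfies

$$-F(x_k+td_k)^Td_k\ge \mu t\,\|F(x_k+td_k)\|\,\|d_k\|^2, \tag{1.3}$$

where $\mu>0$. With $z_k=x_k+\alpha_kd_k$, the next iterate is

$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{1.4}$$

Here $P_\Omega$ is the Euclidean projection onto $\Omega$, which is nonexpansive. We write $F_k=F(x_k)$.

Ahookhosh et al. [1] used three-term conjugate gradient directions in this scheme. Building on their work, Koorapetse and Kaelo [6] introduced the methods 3TCGPB1 and 3TCGPB2. Their main result [6, Theorem 3.6] is that the generated sequence satisfies $\liminf_{k\to\infty}\|F_k\|=0$ when $F$ is monotone and Lipschitz continuous and Problem (1.1) is solvable.

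The usual route to such a result is to establish the sufficient descent condition

$$F_k^Td_k\le-\tau\|F_k\|^2,\qquad \forall k\ge0,\quad \tau>0, \tag{1.5}$$

together with an upper bound on $\|d_k\|$. The general framework used by Jin et al. [5] assumes both bounds, and Gonçalves and Menezes [3] impose safeguards on the directions. Hamiss et al. [4] recently gave a brief argument without Lipschitz continuity for a different direction, and it too starts from (1.5). These analyses do not apply as they stand to the methods of [6]. The argument in [6] uses the boundedness of $\{d_k\}$ without proving it, and its two lemmas asserting (1.5) are false (Example 4.1).

We show that the descent analysis can be omitted altogether. If the residuals stayed away from zero, a single estimate would give $d_k+F_k\to0$. The line search would then accept longer steps than those it actually takes. This one argument treats both methods, with no case distinction, Lipschitz constant or limit of directions.

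The ingredients have a history. Lemma 3.2 is the standard estimate of Solodov and Svaiter [9], and testing the last rejected step is also standard (see [4–6]). The tendency of Polak–Ribière–Polyak (PRP) directions to restart after a short step was noted by Powell [8] and exploited by Gilbert and Nocedal [2]. Bounding the directions by an eventually contracting recursion is a device of Zhang et al. [12]. Zhou [13] proved convergence of the unmodified PRP method for minimization without descent directions, using an approximate descent line search; see Zhou and Wang [14] for a related method for monotone equations. Our contribution is to combine these ideas into a complete proof for the methods of [6], with their line search unchanged.

Section 2 recalls the methods, and Sect. 3 contains the proof. The two examples are in Sect. 4, and Sect. 5 concludes.

## 2 Motivation and algorithm

Put $w_k=z_k-x_k=\alpha_kd_k$ and $y_k=F_{k+1}-F_k$. The directions of [6] are

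$$d_k=\begin{cases}-F_k,& \text{if } k=0,\\ -F_k+\beta_kw_{k-1}-\theta_ky_{k-1},& \text{if } k\ge1.\end{cases} \tag{2.1}$$

The coefficient $\beta_k$ is built from the modified PRP parameter (see Yu and Guan [10] and Yuan [11])

$$\beta_k^{D}=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma\|y_{k-1}\|^2\,F_k^Td_{k-1}}{\|F_{k-1}\|^4}. \tag{2.2}$$

It is truncated in the manner of Nakamura et al. [7]:

$$\beta_k=\begin{cases}\beta_k^D,&\text{if } F_k^Tw_{k-1}\ge0,\\ \max\{\beta_k^D,\xi_k\},&\text{if } F_k^Tw_{k-1}<0,\end{cases} \tag{2.3}$$

where $\xi_k\le0$. Thus $\beta_k$ always lies between $0$ and $\beta_k^D$. In [6], $\xi_k$ is also bounded below and the descent lemmas take $\sigma>1/4$; we need neither restriction.

Method 3TCGPB1 uses

$$\theta_k=\frac{\sigma(F_k^Ty_{k-1})\left(\|w_{k-1}\|^2-d_{k-1}^Tw_{k-1}\right)}{\|F_{k-1}\|^4}, \tag{2.4}$$

and method 3TCGPB2 uses

$$\theta_k=\frac{F_k^Tw_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma(F_k^Ty_{k-1})(d_{k-1}^Tw_{k-1})}{\|F_{k-1}\|^4}. \tag{2.5}$$

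Our proof is motivated by the form of these expressions. The right-hand sides of (2.2), (2.4) and (2.5) are affine in $d_{k-1}$, while the vectors $w_{k-1}$ and $y_{k-1}$ that they multiply in (2.1) tend to zero.

**Algorithm 1** (3TCGPB [6])

1. Choose $x_0\in\Omega$, constants $\sigma,\mu,s>0$ and $\rho\in(0,1)$, and a tolerance $\epsilon\ge0$. Put $k=0$.
2. Stop if $\|F_k\|\le\epsilon$.
3. Form $d_k$ from (2.1)–(2.3), with $\theta_k$ given by (2.4) or (2.5).
4. Let $\alpha_k$ be the first of $t=s,\rho s,\rho^2s,\dots$ that satisfies (1.3), and put $z_k=x_k+\alpha_kd_k$.
5. Obtain $x_{k+1}$ from (1.4), increase $k$ by one and return to Step 2.

In [6] the directions are also required to satisfy (1.5). We drop this requirement, so every sequence generated there by either method is covered here.

As in [6], the convergence theorem concerns an infinite generated sequence. This presupposes that each line search ends and that $F_k\ne0$ and $F(z_k)\neq0$ for all $k$. To rule out a breakdown, one may add two optional safeguards.

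- **S1.** If $F_k^Td_k\ge0$ in Step 3, reset $\beta_k=\theta_k=0$, so that $d_k=-F_k$.
- **S2.** In Step 4, require strict inequality in (1.3).

## 3 Global convergence of the methods

We work under the following hypotheses, which are those of [6] with Lipschitz continuity relaxed to continuity.

**Assumption 3.1**

A1. Problem (1.1) has a solution.

A2. $F$ satisfies (1.2).

A3. $F$ is continuous on $\mathbb R^n$.

**Lemma 3.2** *Let Assumption 3.1 hold, and let Algorithm 1, with or without safeguards, generate an infinite sequence $\{x_k\}$. Then $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$ of Problem (1.1). Moreover, $w_k\to0$ and $x_{k+1}-x_k\to0$.*

*Proof* Put $u_k=F(z_k)/\|F(z_k)\|$ and $h_k=u_k^T(x_k-z_k)$. Then (1.4) and (1.3) give

$$x_{k+1}=P_\Omega[x_k-h_ku_k],\qquad h_k\ge\mu\|w_k\|^2. \tag{3.1}$$

Monotonicity gives $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge h_k$. Since $P_\Omega$ is nonexpansive and fixes $x^*$,

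$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h_ku_k^T(x_k-x^*)+h_k^2\le\|x_k-x^*\|^2-h_k^2.$$

Hence the distances are nonincreasing and $h_k\to0$. By (3.1), $w_k\to0$. Also $\|x_{k+1}-x_k\|\le h_k\to0$, because $x_k\in\Omega$. □

**Theorem 3.3** *Let Assumption 3.1 hold, and let Algorithm 1, with or without safeguards, generate an infinite sequence $\{x_k\}$. Then*

$$\liminf_{k\to\infty}\|F_k\|=0. \tag{3.2}$$

*In fact, $\{x_k\}$ converges to a solution of Problem (1.1), so that $F_k\to0$.*

*Proof* Suppose that (3.2) fails. As no $F_k$ vanishes, there is $c>0$ with $\|F_k\|\ge c$ for all $k$. Put $G_k=F(x_k+w_k/\rho)$. By Lemma 3.2, the points $x_k$ and $x_k+w_k/\rho$ lie in a fixed closed ball. On this ball $F$ is uniformly continuous and $\|F\|\le M$ for some $M$. The two limits in the lemma therefore give

$$y_k\to0,\qquad G_k-F_k\to0. \tag{3.3}$$

The right-hand sides of (2.2), (2.4) and (2.5) have the form $a_k+b_k^Td_{k-1}$, where $a_k$ and $b_k$ are fixed polynomial expressions in the bounded quantities $F_k$, $y_{k-1}$, $w_{k-1}$ and $\|F_{k-1}\|^{-2}$. Since $|\beta_k|\le|\beta_k^D|$, there is a constant $C$ with $|\beta_k|+|\theta_k|\le C(1+\|d_{k-1}\|)$. This also holds after a reset. By (2.1),

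$$\|d_k+F_k\|\le\delta_k(1+\|d_{k-1}\|),\qquad \delta_k=C(\|w_{k-1}\|+\|y_{k-1}\|)\to0. \tag{3.4}$$

For large $k$ this yields $\|d_k\|\le M+\frac12+\frac12\|d_{k-1}\|$, so $\{d_k\}$ is bounded. Returning to (3.4), we obtain

$$d_k+F_k\to0. \tag{3.5}$$

For large $k$ we thus have $\|d_k\|\ge c/2$, and so $\alpha_k=\|w_k\|/\|d_k\|<s$. The step $\alpha_k/\rho$ was therefore tried and rejected, which implies

$$-G_k^Td_k\le\frac{\mu}{\rho}\,\|G_k\|\,\|w_k\|\,\|d_k\|.$$

The right-hand side tends to zero. By (3.3) and (3.5), the left-hand side equals $\|F_k\|^2+o(1)\ge c^2+o(1)$. This contradiction proves (3.2).

By (3.2) and the boundedness of $\{x_k\}$, some subsequence converges to a point $\bar x\in\Omega$ with $F(\bar x)=0$. Lemma 3.2 with $x^*=\bar x$ shows that the whole sequence converges to $\bar x$. □

This proves [6, Theorem 3.6]. With the safeguards, the existence of the iterates need not be assumed.

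**Corollary 3.4** *Let Assumption 3.1 hold and use both S1 and S2. Then every step of Algorithm 1 is well defined. If $\epsilon>0$, the algorithm stops after finitely many iterations. If $\epsilon=0$, it stops at a solution or converges to one.*

*Proof* If the algorithm has not stopped, then $F_k\ne0$, and S1 ensures $F_k^Td_k<0$. By continuity, (1.3) holds strictly for all small $t>0$, so Step 4 ends. The strict inequality forces $F(z_k)\ne0$, so Step 5 is defined. Theorem 3.3 gives the remaining claims. □

## 4 Numerical examples

The examples below are not needed for the proof, and they can be checked by hand. Both take $\Omega=\mathbb R^2$, $\epsilon=0$ and no safeguards, and both satisfy Assumption 3.1 with a Lipschitz continuous $F$.

The first shows that Lemmas 3.2 and 3.3 of [6], which assert (1.5), are false.

**Example 4.1** Let

$$F(x)=Ax+\begin{pmatrix}1\\0\end{pmatrix},\qquad A=\begin{pmatrix}1&3\\-1&13\end{pmatrix}.$$

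Since $v^TAv=(v_1+v_2)^2+12v_2^2$, the mapping is monotone and has a zero. Take $x_0=0$ and $s=1/2$, together with the values $\mu=0.3$ and $\sigma=\rho=0.7$ used in the experiments of [6].

Then $d_0=(-1,0)^T$, and the first trial step is accepted. This gives

$$w_0=\left(-\tfrac12,0\right)^T,\quad F(z_0)=\left(\tfrac12,\tfrac12\right)^T,\quad x_1=\left(-\tfrac14,-\tfrac14\right)^T,\quad F_1=(0,-3)^T.$$

Hence $F_1^Tw_0=0$ and $F_1^Ty_0=9$, so $F_1^Td_1=-9-9\theta_1$. The two methods give the following values.

| Method | $\theta_1$ | $F_1^Td_1$ |
|---|---|---|
| 3TCGPB1 | $-1.575$ | $5.175$ |
| 3TCGPB2 | $-3.15$ | $19.35$ |

In both cases (1.5) fails. Moreover, monotonicity gives $F(x_1+td_1)^Td_1\ge F_1^Td_1>0$ for every $t>0$, so no step satisfies (1.3). Thus the assumption in Theorem 3.3 that the iterates exist is not automatic without safeguards.

In [6], $\theta_k$ is first described only as a number that makes (1.5) hold, and (2.4) and (2.5) are specified afterwards. The second example shows that the convergence theorem must be read with these formulas, since it is false if $\theta_k$ is restricted by (1.5) alone.

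**Example 4.2** Let $F(x)=Jx$, where $J$ is the rotation through a right angle. Take $\mu=1$ and $\|x_0\|=4$. We keep (2.1)–(2.3) and choose $\theta_k$ inductively so that (1.5) holds with $\tau=1$ while $\|F_k\|=\|x_k\|\ge2$ for all $k$. We use $u_k$ and $h_k$ from Lemma 3.2, whose proof does not depend on $\theta_k$.

Suppose that $\|x_k\|\ge2$ and $c_k:=-F_k^Td_k>0$, as is true for $k=0$. Since $-F(x_k+td_k)^Td_k=c_k$ for all $t$, the line search ends, $F(z_k)\neq0$, and $h_k=\alpha_kc_k/\|z_k\|>0$. From $\|w_k\|^2\le h_k\le\|w_k\|$ we get $\|w_k\|\le1$, and hence $\|z_k\|\ge1$. Consequently

$$h_k\le\min\{1,\;c_k/\|d_k\|\}. \tag{4.1}$$

As $u_k^Tz_k=0$, we have $h_k=u_k^Tx_k$ and $x_{k+1}=x_k-(u_k^Tx_k)u_k$. So $x_{k+1}$ is orthogonal to the nonzero vector $x_{k+1}-x_k$. Applying $J$ gives $F_{k+1}^Ty_k=0$ and $y_k\ne0$.

Now (2.2) shows that $\beta_{k+1}^DF_{k+1}^Tw_k\le0$, and the same holds with $\beta_{k+1}$ in place of $\beta^D_{k+1}$. Therefore

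$$c_{k+1}=\|F_{k+1}\|^2-\beta_{k+1}F_{k+1}^Tw_k\ge\|F_{k+1}\|^2,$$

and $c_{k+1}$ does not depend on $\theta_{k+1}$. Since $y_k\neq0$, we can take $\theta_{k+1}$ so large that $\|d_{k+1}\|\ge2^{k+1}c_{k+1}$.

With these choices, (4.1) gives $h_j\le2^{-j}$ for $0\le j\le k$. Hence $\|x_{k+1}\|\ge4-\sum_{j\le k}h_j>2$ and $c_{k+1}>0$, which completes the induction.

## 5 Conclusion

For a solvable, continuous and monotone system, every infinite sequence generated by 3TCGPB1 or 3TCGPB2 converges to a solution. Beyond the standard projection estimate, the proof needs only the inequality (3.4) and one rejected trial step. Descent plays no part in this argument. It serves only to make the line search end, and safeguard S1 supplies it where the formulas do not.
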